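\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Best Positive Decay Rate Distributions of Chaotic Systems with Many Open Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The decay of a chaotic compound state is often modelled by an incoherent mixture of exponentials. We determine how accurate such a model can be when its rates and nonnegative weights are chosen freely. The decay law is the random matrix one for inelastic scattering. For $M\to\infty$ equivalent channels with a fixed transmission coefficient $T$, the least relative root-mean-square error is asymptotic to $5.1539\ldots\times M^{-7}$ in the orthogonal ensemble and to $\sqrt{8-8T+5T^2}/(16\,TM^2)$ in the unitary ensemble. The first bound is attained by seven exponentials and no fewer, the second by a single one. In the orthogonal case we find the sharp asymptotics for arbitrary transmission coefficients with $\sum_cT_c^2\to\infty$, in every $L^p$ norm, and on every time window fixed in units of the dwell time. The optimal distribution of rates then has a universal limit consisting of seven lines. The exponent $7$ is the index of the first negative Hankel determinant of a universal sequence of moments.
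\end{abstract}
\maketitle

\section{Introduction}

A compound state produced in a chaotic collision consists of many resonances, and its mean decay law $K(\tau)$ is not exponential \cite{Harney}. Here $K$ is the Fourier transform of the $S$-matrix autocorrelation function, and $\tau$ is the time in units of the Heisenberg time. Random matrix theory gives $K$ exactly for the Gaussian orthogonal ensemble (GOE) \cite{VWZ} and the Gaussian unitary ensemble (GUE) \cite{SFS}; see \cite{Review} for a review. With $M\gg1$ open channels, the classical exponential law holds up to a quantum relaxation time $\tau_q\sim M^{-1/2}$ \cite{Casati,SS,Frahm}. The corrections to it have been studied through asymptotic expansions \cite{Verbaarschot}, closed approximations \cite{Gorin,Ericson} and sums over trajectories \cite{Kuipers}.

Sokolov \cite{Sokolov} proposed to describe them by a distribution of decay rates,
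\begin{equation}\label{Laplace}
K(\tau)=\int_0^\infty e^{-\gamma\tau}\,w(d\gamma),
\end{equation}
and asked whether non-exponential decay can be an incoherent mixture of exponential ones. For the GUE with perfect coupling he obtained a smooth positive $w$, expressed through the distribution of resonance widths, which reproduces $K$ for $\tau>1$. For $\tau<1$ his weight contains derivatives of the $\delta$ function. So does the weight that he extracted from the large-$M$ expansion for the GOE.

When $M$ is large, almost all of the decay takes place at $\tau<1$. A singular weight in this range does not tell us whether some positive weight would serve nearly as well. The expansion of $K$ in powers of $1/M$ might even be reproduced to all orders by positive weights. How small, then, can the error of an incoherent description be made, and which distribution of rates makes it smallest?

We answer both questions for inelastic scattering in the limit of many channels. Take equivalent channels with a fixed transmission coefficient. In the GOE each added exponential gains one power of $M$, until seven exponentials give an error of order $M^{-7}$. After that, no positive distribution, discrete or continuous, improves even the leading constant (Theorem~\ref{GOE}). The obstruction is positivity itself, since a very small negative weight removes it (Theorem~\ref{Signed}). In the GUE the least root-mean-square error is of order $M^{-2}$, and one exponential attains it asymptotically (Theorem~\ref{GUE}). In both ensembles the pointwise relative error of every mixture stays bounded away from zero on the scale $\tau_q$ (Theorem~\ref{Horizon}).

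Our starting point is the scaling function of the decay at $\tau\sim\tau_q$, found by Frahm \cite{Frahm} and, for the GUE, also by Savin and Sokolov \cite{SS}. We combine it with classical tools: Gaussian quadrature and Hankel determinants \cite{Akhiezer}, which are familiar in the statistics of mixtures \cite{Lindsay}, and a comparison principle of Bernstein's type \cite{Bernstein}. Exponential sums have long been used to approximate functions that are already positive mixtures \cite{Kammler}. Dual certificates for least-squares fits with positive weights are discussed in \cite{Grabovsky}. We know of no earlier determination of the distance between the chaotic decay law and the set of positive mixtures.

\section{Positive distributions of decay rates}

Let $T_1,\dots,T_M\in(0,1]$ be the transmission coefficients, and fix two channels $a\ne b$. As in \cite{Sokolov}, $K$ is the Fourier transform of the connected autocorrelation function of $S^{ba}$, divided by $T_aT_b$. We take its known form in the limit of large matrices as our definition. It is given by Eq.~(8.10) of \cite{VWZ}, written in the time domain in Eq.~(3) of \cite{Ericson}, and by Eqs.~(15b) and (17) of \cite{SFS}. Both results can be written as
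\begin{equation}\label{K}
K(\tau)=\big\langle\,\Theta(1-\lambda)\,A\,\Pi\,\big\rangle,\qquad
\lambda=\tau\ell,\quad\lambda_i=\tau\ell_i,\quad \ell+\tfrac12(\ell_1+\ell_2)=1,
\end{equation}
where $\Theta$ is the step function and
\begin{align}
\Pi&=\prod_{c=1}^M\frac{1-T_c\lambda}{\sqrt{(1+T_c\lambda_1)(1+T_c\lambda_2)}}\,,\\
A&=R\left[\frac{\ell(1-\lambda)}{(1-T_a\lambda)(1-T_b\lambda)}
+\frac12\sum_{i=1}^2\frac{\ell_i(1+\lambda_i)}{(1+T_a\lambda_i)(1+T_b\lambda_i)}\right].
\end{align}
For the GOE, $R=(1-\lambda)/\sqrt{(1+\lambda_1)(1+\lambda_2)}$, and the brackets denote the average with the probability measure
\begin{equation}\label{measure}
\frac14\,\frac{\ell\,|\ell_1-\ell_2|\;d\ell_1d\ell_2}{\sqrt{\ell_1\ell_2}\,(\ell+\ell_1)^2(\ell+\ell_2)^2}\,,
\qquad \ell,\ell_1,\ell_2>0 .
\end{equation}
For the GUE, $R=1$, $\ell_1=\ell_2=1-\ell$, and $\ell$ is uniform on $(0,1)$.

The Weisskopf rate, the quantum relaxation rate and their ratio are
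\begin{equation}
\gamma_W=\sum_cT_c,\qquad \gamma_q=\frac1{\tau_q}=\Big(\sum_cT_c^2\Big)^{1/2},\qquad
\epsilon=\frac{\gamma_q}{\gamma_W}\le\frac1{\gamma_q}\,.
\end{equation}
All limits below are taken along an arbitrary sequence of systems with $\gamma_q\to\infty$. For equivalent channels this means $MT^2\to\infty$, and $\epsilon^2=1/M$.

We measure time in units of the dwell time, $x=\gamma_W\tau$, and put $k(x)=K(x/\gamma_W)$. A \emph{mixture} is the right side of (\ref{Laplace}) with any nonnegative measure $w$ on $[0,\infty)$. No normalization is imposed, and $w$ may depend on all the $T_c$. Let $\nu$ be the image of $w$ under $\gamma=\gamma_W+\gamma_q\xi$. Then the mixture is
\begin{equation}\label{f}
f(x)=e^{-x}\int e^{-\epsilon\xi x}\,\nu(d\xi).
\end{equation}

Fix $1\le p\le\infty$ and a nonempty open interval $I\subset(0,\infty)$, bounded or not. Write $\|\cdot\|$ for the norm of $L^p(I)$. The quantities of interest are
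\begin{equation}
d_n=\inf\{\|k-f\|:\ \nu\text{ has at most $n$ atoms and no other part}\},\qquad
d_\infty=\inf_f\|k-f\| ,
\end{equation}
the last infimum being over all mixtures. For $p=2$ and $I=(0,\infty)$, Parseval's identity shows that $d_\infty/\|k\|$ is also the least relative error of a fit of the correlation function by positive superpositions of the Lorentzian amplitudes $1/(\gamma+i\omega)$.

The norm and the window will enter the answer only through the constants
\begin{equation}\label{E}
E_j=E_j(p,I)=\min_Q\|Q(x)e^{-x}\|>0,\qquad Q(x)=\frac{x^j}{j!}+\text{lower powers}.
\end{equation}
The Laguerre polynomials satisfy
\begin{equation}\label{Laguerre}
\int_0^\infty e^{-2x}L_i(2x)L_j(2x)\,dx=\frac{\delta_{ij}}2,\qquad
\frac{x^j}{j!}=2^{-j}\sum_{i=0}^j(-1)^i\binom ji L_i(2x).
\end{equation}
Hence $E_j=2^{-j}/\sqrt2$ in $L^2(0,\infty)$.

\section{The semiclassical expansion}

We need the large-$M$ expansion with a remainder controlled at all times. Define
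\begin{equation}
G(s)=e^{s/\epsilon}K(s/\gamma_q),\qquad
F(s)=\big\langle e^{Us^2/2}\big\rangle,\qquad U=\tfrac12(\ell_1^2+\ell_2^2)-\ell^2 .
\end{equation}
Thus $k(x)=e^{-x}G(\epsilon x)$. The function $F(s)$ is Frahm's scaling function $C_\beta(s^2/2)$ \cite{Frahm}. Put
\begin{equation}
m_j=(-1)^jG^{(j)}(0+),\qquad \mu_j=(-1)^jF^{(j)}(0),\qquad
g_N(x)=\sum_{j=0}^Nm_j\frac{(-\epsilon x)^j}{j!}\,.
\end{equation}
If $k$ were a mixture, the $m_j$ would be the moments of its measure $\nu$. The numbers $\mu_j$ are
\begin{equation}
\mu_{2j+1}=0,\qquad \mu_{2j}=(2j-1)!!\,\langle U^j\rangle .
\end{equation}

\begin{lemma}\label{Expansion}
In both ensembles $G\to F$ uniformly on bounded intervals, and $m_j\to\mu_j$ for every $j$. For every $N$ there is a constant $C_N$ such that, for all large $\gamma_q$,
\begin{equation}\label{remainder}
|k(x)-e^{-x}g_N(x)|\le C_N\,\epsilon^{N+1}(1+x)^{-2},\qquad x>0 .
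\end{equation}
\end{lemma}

\begin{proof}
For $\tau<1$ the step function in (\ref{K}) equals one. The average $\langle A\Pi\rangle$ is analytic for complex $|\tau|\le1/4$. In this disc, uniformly in $\ell_i$ and $T_c$,
\[
A=1+O(|\tau|),\qquad
\ln\Pi=-\gamma_W\tau+\tfrac12U\gamma_q^2\tau^2+O(\gamma_q^2|\tau|^3),
\]
where we used $\sum T_c^3\le\gamma_q^2$. So the analytic continuation of $G$ equals $F+O(1/\gamma_q)$ on every fixed disc. Cauchy's estimates give $m_j\to\mu_j$ and
\[
|G(\epsilon x)-g_N(x)|\le C(\epsilon x)^{N+1}\qquad(\epsilon x\le1).
\]
This proves (\ref{remainder}) for $\epsilon x\le1$.

For later times, note that $0<\lambda<1$ and $\lambda_i\le2\tau$ imply
\[
0\le A\le\frac{1+2\tau}{1-T_b\lambda}\,.
\]
The factor of $\Pi$ with $c=b$ is at most $1-T_b\lambda$. Since $(1-T_c\lambda)^{-2}\ge1+2T_c\lambda$, every other factor is at most $(1+2T_c\tau)^{-1/2}\le(1+2\tau)^{-T_c/2}$. Therefore, for $\gamma_W\ge6$,
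\[
0\le K(\tau)\le(1+2\tau)^{(3-\gamma_W)/2}\le(1+2\tau)^{-\gamma_W/4}.
\]
The expression $(1+x/(2\kappa))^{-\kappa}$ decreases with $\kappa$, and $\gamma_W\ge\gamma_q^2\to\infty$. Comparing $\kappa=\gamma_W/4$ with $\kappa=N+3$ gives $k(x)\le C(1+x)^{-N-3}$. For $\epsilon x\ge1$ this is at most $C\epsilon^{N+1}(1+x)^{-2}$. The same bound holds for $e^{-x}|g_N(x)|$, because $|g_N(x)|\le C(\epsilon x)^{N+1}$ in that range.
\end{proof}

In particular, the remainder is $O(\epsilon^{N+1})$ in every norm $\|\cdot\|$. We denote by $\Lambda$ the linear functional on polynomials with $\Lambda(\xi^j)=\mu_j$.

\section{Systems with time-reversal symmetry}

\subsection{The limiting moments}

In the variables $r=(\ell_1+\ell_2)/2$ and $y=\sqrt{\ell_1\ell_2}$, the measure (\ref{measure}) becomes
\[
\frac{2(1-r)}{D^2}\,dr\,dy,\qquad 0<y<r<1,\qquad D=1-r^2+y^2 .
\]
Also $U=2r-D=(r+1)^2-y^2-2$. The density of $U$ is therefore $\int(1-r)\,dr/(yD^2)$, taken at fixed $U$. The integration runs from the point where $y=0$ to $r=\min\{1,(U+1)/2\}$. At fixed $U$,
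\[
\frac{\partial}{\partial r}\,\frac yD=\frac{(U+2)(1-r)}{yD^2}\,.
\]
At the upper limit, $y/D$ equals $(U+1)/2$ if $U<1$, and $(2-U)^{-1/2}$ if $U>1$. So the density is
\begin{equation}\label{density}
\frac{U+1}{2(U+2)}\quad(-1<U<1),\qquad\quad
\frac1{(U+2)\sqrt{2-U}}\quad(1<U<2).
\end{equation}
The two pieces have masses $1-\frac12\ln3$ and $\frac12\ln3$, which confirms the normalization.

Averaging $(2j+1)!!\,(U+2)U^j$ with (\ref{density}) gives
\begin{equation}\label{recursion}
\mu_{2j+2}=e_j+2B_j-2(2j+1)\mu_{2j},\qquad B_j=(2j+1)!!\int_0^1(2-y^2)^jdy .
\end{equation}
Here $e_j=(2j+1)!!/(j+1)$ for even $j$, and $e_j=(2j+1)!!/(j+2)$ for odd $j$. Integration by parts gives $B_j=(2j-1)!!+4jB_{j-1}$. Starting from $\mu_0=B_0=1$ we obtain
\[
\begin{array}{c|rrrrrrr}
j&0&1&2&3&4&5&6\\\hline
e_j&1&1&5&21&189&1485&19305\\
B_j&1&5&43&531&8601&172965&4161555\\
\mu_{2j+2}&\quad1&\quad5&\quad41&\quad509&\quad8229&\quad166377&\quad4016613
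\end{array}
\]
The values through $\mu_{12}$ agree with the coefficients of the highest powers of time in the trajectory expansion, Eqs.~(31) of \cite{Kuipers}. It is the next one, $\mu_{14}$, that will contradict positivity.

Let $P_n$ be the monic orthogonal polynomials of $\Lambda$, and let $h_n=\Lambda(P_n^2)=\Lambda(\xi^nP_n)$. They obey $P_{n+1}=\xi P_n-(h_n/h_{n-1})P_{n-1}$. With $P_0=h_0=1$ this yields
\begin{equation}\label{table}
\begin{array}{c|l|c}
n&\ P_n(\xi)&h_n\\\hline
1&\ \xi&1\\
2&\ \xi^2-1&4\\
3&\ \xi^3-5\xi&16\\
4&\ \xi^4-9\xi^2+4&160\\
5&\ \xi^5-19\xi^3+54\xi&772\\
6&\ \xi^6-(953\xi^4-3897\xi^2+772)/40&191191/10\\
7&\ \xi^7-(37512\xi^5-438475\xi^3+1047331\xi)/772\ &\ -16297373/193
\end{array}
\end{equation}
The decisive entry is the last one:
\begin{align*}
772\,h_7&=772\,\mu_{14}-37512\,\mu_{12}+438475\,\mu_{10}-1047331\,\mu_8\\
&=3100825236-6241134024+3608210775-533091479=-65189492 .
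\end{align*}
Thus the Hankel determinants $\det(\mu_{i+j})_{i,j=0}^n=h_0\cdots h_n$ are positive for $n\le6$ and negative for $n=7$.

We use Gaussian quadrature in the following form \cite{Akhiezer}. Suppose that $2n$ real numbers, indexed by $0,\dots,2n-1$, have a positive definite Hankel matrix of size $n\times n$. Then they are the moments of exactly one positive measure supported on at most $n$ points. This \emph{Gauss measure} has $n$ atoms, at the zeros of the $n$th orthogonal polynomial. Its nodes and weights depend continuously on the given numbers.

For $n\le7$, let $\nu_n$ be the Gauss measure of $\mu_0,\dots,\mu_{2n-1}$. Since $P_n$ vanishes on its support,
\begin{equation}\label{defect}
\mu_{2n}-\int\xi^{2n}d\nu_n=\Lambda(P_n^2)-\int P_n^2\,d\nu_n=h_n .
\end{equation}

\subsection{The least error}

\begin{theorem}\label{GOE}
Consider the GOE with $a\ne b$ and arbitrary transmission coefficients such that $\gamma_q\to\infty$. Fix $p$ and $I$. Then
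\begin{equation}\label{main}
d_n\sim|h_n|\,E_{2n}\,\epsilon^{2n}\quad(1\le n\le7),\qquad\quad
d_\infty\sim\frac{16297373}{193}\,E_{14}\,\epsilon^{14}.
\end{equation}
If a sequence of mixtures satisfies $\|k-f\|\sim d_\infty$, then its measures $\nu$ converge to $\nu_7$ against continuous functions of compact support.
\end{theorem}

In $L^2(0,\infty)$ we have $\|k\|\to1/\sqrt2$. For equivalent channels the theorem then gives $d_n/\|k\|\sim|h_n|/(4M)^n$ for $n\le7$, and
\begin{equation}
\frac{d_\infty}{\|k\|}\sim\frac{d_7}{\|k\|}\sim\frac{16297373}{3162112}\,M^{-7}=5.1539\ldots\times M^{-7}.
\end{equation}
The limiting distribution $\nu_7$ has its seven lines at $\gamma=\gamma_W+\gamma_q\xi$, where approximately
\[
\begin{array}{c|cccc}
\xi&0&\pm1.793&\pm3.614&\pm5.684\\\hline
\text{weight of each line}&\ 0.730\ &\ 0.128\ &\ 6.6\times10^{-3}\ &\ 4.4\times10^{-5}
\end{array}
\]
It does not depend on the norm, the window or the transmission coefficients. The next three subsections prove the theorem.

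\subsection{Construction of the optimal mixtures}

Let $n\le7$, and let $Q=x^{2n}/(2n)!+\sum_{j<2n}q_jx^j/j!$ attain $E_{2n}$. The numbers
\[
\widetilde m_j=m_j-(-1)^jh_nq_j\,\epsilon^{2n-j},\qquad 0\le j<2n,
\]
tend to $\mu_j$. For large $\gamma_q$ they therefore have a Gauss measure $\nu$, whose nodes and weights tend to those of $\nu_n$. The rates $\gamma_W(1+\epsilon\xi)$ at its nodes are eventually positive, so $\nu$ defines a mixture $f$.

Expand (\ref{f}) in $\epsilon\xi x$ through order $2n$. Since the nodes and weights are bounded, the remainder is $O(\epsilon^{2n+1}x^{2n+1}e^{-x/2})$. Together with Lemma~\ref{Expansion} this gives, in norm,
\begin{equation}\label{difference}
k-f=e^{-x}\sum_{j=0}^{2n}\Big(m_j-\int\xi^jd\nu\Big)\frac{(-\epsilon x)^j}{j!}+O(\epsilon^{2n+1}).
\end{equation}
By (\ref{defect}) and the choice of $\widetilde m_j$, the right side is $\epsilon^{2n}[h_nQe^{-x}+o(1)]$. This proves the upper bounds in (\ref{main}), because $d_\infty\le d_7$.

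\subsection{Lower bound for at most seven exponentials}

A mixture with $\|k-f\|<\infty$ is finite almost everywhere on $I$. Being monotone, it is finite on all of $I$, and its integral (\ref{f}) can be differentiated there any number of times.

Fix a smooth $\varphi\ge0$ with compact support in $I$ and integral one. Let $\widehat\varphi(y)=\int\varphi(x)e^{-yx}dx$, and put
\[
\widetilde\nu(d\xi)=\widehat\varphi(\epsilon\xi)\,\nu(d\xi).
\]
Note that $\widehat\varphi(\epsilon\xi)\to1$ uniformly for bounded $\xi$.

\begin{lemma}\label{Moments}
If $\|k-f\|=O(\epsilon^{2n})$, then $\int\xi^jd\widetilde\nu\to\mu_j$ for $j<2n$, and $\int\xi^{2n}d\widetilde\nu$ stays bounded.
\end{lemma}

\begin{proof}
For $j\le2n$, integration by parts and Lemma~\ref{Expansion} give
\[
\epsilon^j\!\int\xi^jd\widetilde\nu=\int\varphi^{(j)}e^xf\,dx
=\int\varphi^{(j)}g_{2n}\,dx+O(\epsilon^{2n})
=\epsilon^j\big(m_j+O(\epsilon)\big)+O(\epsilon^{2n}).\qedhere
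\]
\end{proof}

Let $f$ consist of at most $n\le7$ exponentials. In view of the upper bound we may assume $\|k-f\|=O(\epsilon^{2n})$. By Lemma~\ref{Moments}, $\widetilde\nu$ is eventually the Gauss measure of its own first $2n$ moments, and its nodes and weights tend to those of $\nu_n$. The same is then true of $\nu$.

So (\ref{difference}) applies to $f$. By (\ref{defect}), the coefficient of $x^{2n}/(2n)!$ in it is $(h_n+o(1))\epsilon^{2n}$. The definition (\ref{E}) now gives $\|k-f\|\ge(|h_n|-o(1))E_{2n}\epsilon^{2n}$, as required.

\subsection{Lower bound for an arbitrary positive distribution}

A general measure may put a little weight at very distant rates, so the expansion (\ref{difference}) is no longer available. We replace it by a differential inequality. The following comparison principle is classical in the uniform norm \cite{Bernstein}. We include a proof of the version needed here.

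\begin{lemma}\label{Comparison}
Let $J$ be a compact interval, and let $V$ be smooth with $V^{(N)}\ge c\ge0$ on $J$. Then $\|Ve^{-x}\|_{L^p(J)}\ge c\,E_N(p,J)$.
\end{lemma}

\begin{proof}
First let $1<p<\infty$, and let $Q$ attain $E=E_N(p,J)$. By minimality, the function $\phi=e^{-px}|Q|^{p-1}\operatorname{sgn}Q$ is orthogonal on $J$ to all polynomials of degree less than $N$. Hence $Q$ changes sign at $N$ points of $J$.

Let $W$ be the polynomial of degree less than $N$ that interpolates $V$ at these points. The interpolation remainder is $V(x)-W(x)=Q(x)V^{(N)}(\theta_x)$ with $\theta_x\in J$. By H\"older's inequality,
\[
E^{p-1}\|Ve^{-x}\|_{L^p(J)}\ge\int_J\phi V=\int_J\phi\,(V-W)\ge c\int_J\phi\,Q=cE^p .
\]
The cases $p=1,\infty$ follow by taking limits. Indeed, $E_N(p,J)$ is continuous in $p\in[1,\infty]$, because the $L^p(J)$ norms depend continuously on $p$, uniformly on bounded sets of a finite-dimensional space.
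\end{proof}

Let $f$ be any mixture with $\|k-f\|=O(\epsilon^{14})$. Fix $X>0$ and define
\[
v=\epsilon^{-14}\,(e^xf-g_{14}),\qquad \eta=\int_{|\xi|\le X}P_7(\xi)^2\,\nu(d\xi),\qquad
\mathcal D=\epsilon^{14}P_7(-\epsilon^{-1}\partial_x)^2 .
\]
By Lemma~\ref{Expansion},
\begin{equation}\label{vnorm}
\|ve^{-x}\|=\epsilon^{-14}\|k-f\|+O(\epsilon)=O(1).
\end{equation}
The operator $\mathcal D$ is $\partial_x^{14}$ plus lower derivatives with constant coefficients that tend to zero.

For $j\le14$ we have $(-\epsilon^{-1}\partial_x)^jg_{14}=\mu_j+o(1)$ on bounded sets. Hence, uniformly on compact subsets of $I$,
\begin{equation}\label{inequality}
\mathcal Dv(x)=\int P_7(\xi)^2e^{-\epsilon\xi x}\,\nu(d\xi)-h_7+o(1)\ \ge\ (1-o(1))\,(|h_7|+\eta).
\end{equation}
This step uses both $\nu\ge0$ and $h_7<0$.

To remove the lower derivatives we smooth $v$. Fix a compact interval $J\subset I$ and a number $\delta>0$ with $J-[0,\delta]\subset I$. Take a smooth $\chi\ge0$ supported in $(0,\delta)$ with integral one, and put $V(x)=\int v(x-y)\chi(y)\,dy$. By (\ref{vnorm}), each derivative of $V$ is bounded on $J$, uniformly along the sequence. So $\mathcal DV=V^{(14)}+o(1)$, and (\ref{inequality}) gives
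\[
V^{(14)}\ge(1-o(1))(|h_7|+\eta)\qquad\text{on }J .
\]
Minkowski's inequality gives $\|Ve^{-x}\|_{L^p(J)}\le\|ve^{-x}\|$. Lemma~\ref{Comparison} and (\ref{vnorm}) now yield
\begin{equation}\label{lower}
\liminf\,\epsilon^{-14}\|k-f\|\ \ge\ \big(|h_7|+\liminf\eta\big)\,E_{14}(p,J).
\end{equation}

Let $J$ increase to $I$. The minimizing polynomials stay bounded, since their weighted norms on one fixed interval do. A subsequence therefore converges to an admissible polynomial $Q$. On every compact subinterval of $I$, the norm of $Qe^{-x}$ is at most $\sup_JE_{14}(p,J)$. It follows that $E_{14}(p,J)\to E_{14}(p,I)$. Thus (\ref{lower}) holds with $I$ in place of $J$, which proves (\ref{main}).

Finally, suppose that $\|k-f\|\sim d_\infty$. Applying (\ref{lower}) to subsequences shows that $\eta\to0$ for every $X$. By Lemma~\ref{Moments} the measures $\widetilde\nu$ are tight, and each of their weak limit points has the moments $\mu_0,\dots,\mu_{13}$. Since $\eta\to0$, such a limit point is supported on the seven zeros of $P_7$. By uniqueness of the Gauss measure it is $\nu_7$. As $\widehat\varphi(\epsilon\xi)\to1$ for bounded $\xi$, the measures $\nu$ converge to $\nu_7$ in the stated sense. This completes the proof of Theorem~\ref{GOE}.

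\subsection{Negative weights}

The weights of \cite{Sokolov} at short times are not positive. We can now say how much negativity a more accurate description requires.

\begin{theorem}\label{Signed}
Consider the GOE as in Theorem~\ref{GOE}, with the uniform norm on $(0,\infty)$, and allow $w$ to be a signed measure.
\begin{itemize}
\item[(i)] If the negative part of $w$ has mass $o(\epsilon^{14})$, the error is at least $(1-o(1))\,d_\infty$.
\item[(ii)] For every $\delta\in(0,1)$ and $\kappa>0$ there are finitely supported $w$ with negative mass $O(\epsilon^{14-\delta})$ and error $O(\epsilon^\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
Deleting the negative part changes $f$ uniformly by at most its mass. So (i) follows from Theorem~\ref{GOE}.

For (ii), put $\vartheta=\epsilon^{\delta/14}$ and fix $N\ge14$ with $(N+1)\delta/14\ge\kappa$. Let $f_0$ be the mixture given by the Gauss measure of $m_0,\dots,m_{13}$. As in (\ref{difference}),
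\[
k-f_0=e^{-x}\sum_{j=14}^N\Delta_j\frac{(-\epsilon x)^j}{j!}+O(\epsilon^{N+1}),\qquad\Delta_j=O(1).
\]
Fix $N+1$ distinct points of $[-1,1]$. Inverting their Vandermonde matrix gives signed measures $\chi_j$ on these points with $\int y^i\chi_j(dy)=\delta_{ij}$ for $0\le i\le N$. Put
\[
f_1(x)=\sum_{j=14}^N\Delta_j\Big(\frac\epsilon\vartheta\Big)^{j}\int e^{-(1+\vartheta y)x}\chi_j(dy).
\]
Its weight has total variation $O((\epsilon/\vartheta)^{14})=O(\epsilon^{14-\delta})$. Expanding in $\vartheta yx$ through order $N$ gives $k-f_0-f_1=O(\vartheta^{N+1})=O(\epsilon^\kappa)$, uniformly in $x$.
\end{proof}

\section{Systems without time-reversal symmetry}

For the GUE, $U=1-2\ell$ is uniform on $(-1,1)$, so that $\mu_2=\mu_6=0$ and $\mu_4=1$. The limiting variance vanishes, and the corrections to $m_2$ and $m_3$ compete with $\mu_4$. The leading constant therefore depends on the coupling. We calculate it for equivalent channels, which includes the case solved in \cite{Sokolov}.

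\begin{theorem}\label{GUE}
Consider the GUE with $a\ne b$ and $M\to\infty$ equivalent channels of fixed transmission $T\in(0,1]$. In $L^2(0,\infty)$,
\begin{equation}\label{GUEresult}
\frac{d_\infty}{\|k\|}\sim\frac{d_1}{\|k\|}\sim\frac{\sqrt{8-8T+5T^2}}{16\,T}\;M^{-2}.
\end{equation}
\end{theorem}

\begin{proof}
Here $\tau=x/(MT)$, $\ell_1^2-\ell^2=U$ and $\ell_1^3+\ell^3=(1+3U^2)/4$. Uniformly for complex $|x|\le1$,
\begin{align*}
A&=1+\Big(\frac1T-2\Big)\frac{Ux}M+\Big(3-\frac2T\Big)\frac{(1+3U^2)x^2}{4M^2}+O(M^{-3}),\\
e^x\Pi&=1+\frac{Ux^2}{2M}+\frac1{M^2}\Big[\frac{U^2x^4}8-\frac{(1+3U^2)x^3}{12}\Big]+O(M^{-3}).
\end{align*}
Averaging the product over $U$ determines the coefficients of $g_4$ up to $O(M^{-3})$. Lemma~\ref{Expansion} then gives, in norm,
\begin{equation}\label{GUEexpansion}
k=e^{-x}\Big(1+\frac{\Phi(x)}{M^2}\Big)+O(M^{-5/2}),\qquad
\Phi=\Big(3-\frac2T\Big)\frac{x^2}2-\Big(3-\frac1T\Big)\frac{x^3}6+\frac{x^4}{24}\,.
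\end{equation}
By (\ref{Laguerre}) we can write $\Phi e^{-x}=(\alpha_0+\alpha_1x)e^{-x}+\psi$ with constants $\alpha_0,\alpha_1$ and
\[
\psi=e^{-x}\sum_{i=2}^4c_iL_i(2x),\qquad
c_2=-\frac1{8T},\quad c_3=\frac18\Big(1-\frac1T\Big),\quad c_4=\frac1{16}\,.
\]
The single exponential $f=(1+\alpha_0M^{-2})\exp[-(1-\alpha_1M^{-2})x]$ satisfies $k-f=M^{-2}\psi+O(M^{-5/2})$. Hence $d_1\le M^{-2}\|\psi\|+O(M^{-5/2})$.

For the lower bound, let $\kappa\ge0$ and $z=(\kappa-1)/(\kappa+1)\in[-1,1)$. The Laplace transform of the Laguerre functions gives
\[
\int_0^\infty\psi(x)e^{-\kappa x}dx=\frac{z^2\,(c_2+c_3z+c_4z^2)}{\kappa+1}\,.
\]
The quadratic in parentheses is convex. It equals $-1/16$ at $z=-1$ and $3/16-1/(4T)<0$ at $z=1$. So the integral is nonpositive, and $\int\psi f\le0$ for every mixture $f\in L^2$. Since $\psi$ is orthogonal to $e^{-x}$ and $xe^{-x}$, we get
\[
\|\psi\|\,\|k-f\|\ge\int\psi\,(k-f)\ge\int\psi\,k=M^{-2}\|\psi\|^2+O(M^{-5/2}).
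\]
It remains to use $\|\psi\|^2=(c_2^2+c_3^2+c_4^2)/2$ and $\|k\|^2\to1/2$.
\end{proof}

At $T=1$, Eq.~(\ref{GUEexpansion}) agrees with the expansion of Sokolov's closed formula
\[
K(\tau)=\frac{1-(1-\tau^2)^M}{M\tau^2(1+\tau)^M},\qquad\tau<1,
\]
and the right side of (\ref{GUEresult}) is $\sqrt5/(16M^2)$. To leading order, no positive distribution of rates, whether derived from the resonance widths or not, fits this law better in the mean square than one exponential.

\section{The quantum relaxation time}

The errors found above are small partly because $K$ is small by the time that quantum corrections become large. In terms of the pointwise relative error, the failure of incoherent mixtures does not diminish as channels are added.

\begin{theorem}\label{Horizon}
Consider either ensemble with $a\ne b$ and $\gamma_q\to\infty$. For every $s_0>0$ there is a constant $c>0$, depending only on $s_0$ and the ensemble, such that for all large $\gamma_q$ and every nonnegative $w$,
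\begin{equation}\label{relative}
\sup_{0<\tau\le s_0\tau_q}\Big|\frac1{K(\tau)}\int e^{-\gamma\tau}w(d\gamma)-1\Big|\ge c .
\end{equation}
On any range $0<\tau\le o(\tau_q)$, the relative error of $e^{-\gamma_W\tau}$ tends to zero.
\end{theorem}

\begin{proof}
Take $P=P_7$ for the GOE and $P=\xi^3-\xi$ for the GUE. Then $\Lambda(P^2)$ equals $h_7$ and $-2$ respectively, so $P(-\partial_s)^2F$ is negative near $s=0$. Choose a smooth $\varphi\ge0$, not identically zero, with compact support in the part of $(0,s_0)$ where it is negative. Put $\zeta=P(\partial_s)^2\varphi$. Integration by parts gives
\[
\int\zeta F\,ds<0,\qquad\int\zeta(s)e^{-\xi s}ds=P(\xi)^2\,\widehat\varphi(\xi)\ge0\quad\text{for all real }\xi .
\]
Let $G_w(s)=\int e^{-\xi s}\nu(d\xi)$. The left side of (\ref{relative}) is $\sup|G_w/G-1|$ over $(0,s_0]$, and we may assume it finite. Then $\int\zeta G_w\ge0$, and hence
\[
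\sup|G_w/G-1|\int|\zeta|G\,ds\ \ge\ -\int\zeta G\,ds .
\]
By Lemma~\ref{Expansion}, any $c<|\int\zeta F|\big/\int|\zeta|F$ will do. The last assertion follows from $G\to F$ and $F(0)=1$.
\end{proof}

\section{Conclusions}

We have found the limit of accuracy of the description of inelastic chaotic decay by a positive distribution of rates, when the number of channels is large. It depends strongly on the symmetry. For equivalent channels of fixed transmission, the unitary decay law lies at a relative root-mean-square distance of order $M^{-2}$ from all incoherent mixtures, and a single exponential is asymptotically optimal. The orthogonal law departs more from a single exponential, but its corrections are compatible with a positive distribution through the thirteenth moment. The fourteenth moment rules one out, and the distance is of order $M^{-7}$. The optimal distribution tends to seven universal lines, placed symmetrically about the Weisskopf rate.

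These statements are asymptotic, and we give no value of $M$ beyond which the leading terms dominate. Elastic channels, the symplectic ensemble and the regime of bounded $\sum_cT_c^2$ have not been treated.

\begin{thebibliography}{99}
\bibitem{Harney} H.~L. Harney, F.-M. Dittes and A. M\"uller, Ann. Phys. (N.Y.) {\bf 220}, 159 (1992).
\bibitem{VWZ} J.~J.~M. Verbaarschot, H.~A. Weidenm\"uller and M.~R. Zirnbauer, Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{SFS} D.~V. Savin, Y.~V. Fyodorov and H.-J. Sommers, Acta Phys. Pol. A {\bf 109}, 53 (2006); arXiv:nlin/0506040.
\bibitem{Review} Y.~V. Fyodorov and D.~V. Savin, {\it Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957.
\bibitem{Casati} G. Casati, G. Maspero and D.~L. Shepelyansky, Phys. Rev. E {\bf 56}, R6233 (1997).
\bibitem{SS} D.~V. Savin and V.~V. Sokolov, Phys. Rev. E {\bf 56}, R4911 (1997).
\bibitem{Frahm} K.~M. Frahm, Phys. Rev. E {\bf 56}, R6237 (1997); arXiv:cond-mat/9707206.
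\bibitem{Verbaarschot} J.~J.~M. Verbaarschot, Ann. Phys. (N.Y.) {\bf 168}, 368 (1986).
\bibitem{Gorin} T. Gorin and T.~H. Seligman, Phys. Rev. E {\bf 65}, 026214 (2002).
\bibitem{Ericson} T.~E.~O. Ericson, {\it Structure of amplitude correlations in open chaotic systems}, arXiv:1212.2861.
\bibitem{Kuipers} J. Kuipers, D. Waltner, M. Guti\'errez and K. Richter, {\it The semiclassical continuity equation for open chaotic systems}, arXiv:0811.2164.
\bibitem{Sokolov} V.~V. Sokolov, {\it Decay rate statistics of unstable classically chaotic systems}, arXiv:0711.1640.
\bibitem{Akhiezer} N.~I. Akhiezer, {\it The Classical Moment Problem} (Oliver and Boyd, Edinburgh, 1965), Chap.~1.
\bibitem{Lindsay} B.~G. Lindsay, Ann. Statist. {\bf 17}, 722 (1989).
\bibitem{Bernstein} S.~N. Bernstein, {\it Le\c{c}ons sur les propri\'et\'es extr\'emales et la meilleure approximation des fonctions analytiques d'une variable r\'eelle} (Gauthier-Villars, Paris, 1926).
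\bibitem{Kammler} D.~W. Kammler, SIAM J. Numer. Anal. {\bf 13}, 761 (1976); Y.~M. Koyama, arXiv:2301.08931.
\bibitem{Grabovsky} Y. Grabovsky, arXiv:2101.02775; H.~J. Brown and Y. Grabovsky, arXiv:2401.15178.
\end{thebibliography}

\end{document}
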